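# MODIFIED BLOCK PRECONDITIONING FOR RANDOM COEFFICIENTS OF BOUNDED CONTRAST

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines the exponent of the condition number given by modified block incomplete factorizations when the coefficient varies at random on the scale of the mesh. We treat the five-point ($d=2$) and seven-point ($d=3$) discretizations of the Dirichlet problem for $-\nabla\cdot(a\nabla u)=f$ on the unit square or cube.

Give each edge $e$ of $\mathbb Z^d$ a conductance $a_e$. Let $\Omega=\{1,\dots,n\}^d$, $N=n^d$ and $h=1/(n+1)$. The matrix $A$ is defined by

$$x^TAx=\sum_{e=\{z,z'\}}a_e\,(x(z)-x(z'))^2,\qquad x=0\ \text{ outside }\Omega .$$

Write nodes as $(u,t)$, with $u\in\mathbb Z^\nu$ and $\nu=d-1$, and group them into layers of constant $t$. Then $A=D+L+L^T$ is block tridiagonal, with diagonal blocks $D_t$ and subdiagonal blocks $-B_t$. The diagonal matrix $B_t$ holds the conductances $b_t(u)$ between layers $t$ and $t+1$. The preconditioners have the form

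$$M=(\Delta+L)\Delta^{-1}(\Delta+L^T),\tag{1}$$

with block diagonal $\Delta$ chosen so that $M$ and $A$ have equal row sums.

Concus, Golub and Meurant [5] introduced the two-dimensional method MINV(1). Fitting $\kappa(M^{-1}A)\sim Ch^{-\alpha}$, they observed $\alpha\approx1$ for the Laplacian. They also found the method effective for discontinuous coefficients, and they proposed to handle three dimensions by factoring the pivots incompletely. The nested factorization of Appleyard and Cheshire [1], long used in reservoir simulation, is a method of that kind.

Bounds of order $h^{-1}$ were proved for point factorizations in [7], [8] and for block factorizations in [2], [11], [12]. As far as I know, these estimates need some regularity of the coefficient, such as piecewise smoothness, and often a perturbation of the diagonal. For nested factorization the closest result is the constant-coefficient Fourier analysis in [10]. Spectral equivalence does not carry such bounds over to heterogeneous media, because $M$ depends nonlinearly on $A$.

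Our goal is to show that $\alpha=1$ for the unperturbed methods, even when the coefficient jumps at every mesh point.

**Hypothesis (H1).** *All conductances lie in $[1,\Lambda]$, where $\Lambda$ is arbitrary but fixed.*

**Hypothesis (H2).** *There are independent, identically distributed variables $\zeta(z)$, $z\in\mathbb Z^d$, such that for each $k$ the conductance from $z$ to $z+e_k$ is a fixed function of the $\zeta(z+w)$, with $w$ in a fixed finite set.*

Examples are independent conductances with one law for each direction, harmonic means of independent identically distributed cell permeabilities, and randomly placed inclusions of bounded lattice size. No symmetry is assumed.

**Theorem 1.** *Assume (H1) and (H2). Let $M$ be MINV(1) if $d=2$, and either nested factorization of Section 2.2 if $d=3$. For all $\varepsilon,r>0$ there are $c>0$ and $n_0$, depending also on $\Lambda$ and the random model, such that for $n\ge n_0$*

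$$\frac{c\,n}{\log n}\le\kappa(M^{-1}A)\le n^{1+\varepsilon}$$

*with probability at least $1-n^{-r}$. In particular, $\kappa(M^{-1}A)=h^{-1+o(1)}$ almost surely.*

Constructing $M$ and applying $M^{-1}$ each take $O(N)$ operations. The conjugate gradient method therefore reduces the energy norm of the error by a fixed factor in at most $N^{5/4+o(1)}$ operations for $d=2$, and $N^{7/6+o(1)}$ for $d=3$.

Section 2 defines the factorizations and associates a random walk with their pivots. Section 3 bounds the condition number by the extreme values of the density of that walk. Sections 4 and 5 show that these values are $n^{o(1)}$, and Section 6 completes the proof.

Inequalities $\le$ between arrays are entrywise, $\preceq$ is the positive semidefinite order, and $\mathbf 1$ is the vector of ones. The positive constants $c,C$ may change from line to line and never depend on $n$.

## 2. Modified block Cholesky factorization

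Let $\mathbf S_0(X)=\operatorname{diag}(X\mathbf 1)$. For $X$ indexed by a grid line, let $\mathbf S_1(X)$ be the tridiagonal matrix with the same first off-diagonals and the same row sums as $X$. Both maps are linear and preserve nonnegativity. If $X=X^T\ge0$, then $X-\mathbf S_q(X)$ has zero row sums and nonnegative off-diagonal entries, so it is negative semidefinite.

### 2.1 MINV(1)

For $d=2$ the pivots are

$$\Delta_1=D_1,\qquad \Delta_{t+1}=D_{t+1}-\mathbf S_1(B_t\Delta_t^{-1}B_t).\tag{2}$$

### 2.2 Nested factorization

For $d=3$ put

$$W_1=D_1,\qquad W_{t+1}=D_{t+1}-\mathbf S_0(B_t\Delta_t^{-1}B_t).$$

Fix $t$ and partition $W_t$ by grid lines. It has tridiagonal blocks $W^{(j)}$ on the diagonal and diagonal blocks $-E_j$ below it. With $q=0$ or $q=1$, set

$$T_1=W^{(1)},\qquad T_{j+1}=W^{(j+1)}-\mathbf S_q(E_jT_j^{-1}E_j).\tag{3}$$

Let $T=\operatorname{diag}(T_j)$, let $E$ have subdiagonal blocks $E_j$, and put $U=T^{-1}E^T$. The pivot is $\Delta_t=(T-E)T^{-1}(T-E^T)$, so that

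$$\Delta_t^{-1}=\sum_{k,l\ge0}U^kT^{-1}(U^T)^l.\tag{4}$$

The choice $q=0$ is the method of [1]. The choice $q=1$ uses MINV(1) within each plane.

### 2.3 Properties of the pivots

Call a symmetric tridiagonal matrix $Z$, finite or doubly infinite, *regular* if its diagonal entries are at most $6\Lambda$, its entries next to the diagonal are at most $-1$, and $Z\mathbf 1\ge\mathbf 1$. The series

$$Z^{-1}=(6\Lambda)^{-1}\sum_{k\ge0}\bigl(I-Z/(6\Lambda)\bigr)^k$$

has nonnegative terms and gives

$$e^{-C(1+|u-v|)}\le Z^{-1}(u,v)\le Ce^{-c|u-v|}.\tag{5}$$

It also shows that the entries of $Z^{-1}$ decrease when those of $Z$ increase within this class, or when $Z$ is restricted to a subinterval.

We first solve the recurrences on the whole lattice.

**Lemma 1.** *Under (H1) the recurrences on $\mathbb Z^d$ have a solution $\bar\Delta_t$, $t\in\mathbb Z$, that commutes with translations of the conductances. The matrices $Q_t=\bar\Delta_t^{-1}B_t$ satisfy*

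$$Q_t\mathbf 1=\mathbf 1,\qquad e^{-C(1+|u-v|)}\le Q_t(u,v)\le Ce^{-c|u-v|}.\tag{6}$$

*Each $Q_t$ depends only on edges with an endpoint in a layer $s\le t$. Changing the conductances on a set $\mathcal E$ of edges changes $Q_t(u,v)$ by at most*

$$C\sum_{e\in\mathcal E}e^{-c(\operatorname{dist}(e,(u,t))+|u-v|)}.\tag{7}$$

*Proof.* For $d=2$, seek $\bar\Delta_t=B_t+H(\gamma_t)$, where $H(\gamma)$ is the Laplacian of the line with weight $\gamma(u)$ on $\{u,u+1\}$. Then $Q_t\mathbf 1=\mathbf 1$, and (2) becomes

$$\gamma_{t+1}(u)=a_{t+1}(u)+b_t(u)Q_t(u,u+1),$$

where $a_{t+1}(u)$ is the conductance within the line. This map preserves the convex set $[1,2\Lambda]^{\mathbb Z}$, on which the pivots are regular. Thus (6) holds there. Differentiating the inverse gives

$$\frac{\partial\gamma_{t+1}(u)}{\partial\gamma_t(w)}=-\delta(u)\delta(u+1),\qquad \delta(u)=Q_t(w+1,u)-Q_t(w,u).$$

Adjacent rows of $Q_t$ overlap by (6), so $\frac12\sum|\delta|\le1-c$. Hence

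$$\sum_u|\delta(u)\delta(u+1)|\le\Bigl(\sum_{u\text{ even}}|\delta(u)|\Bigr)\Bigl(\sum_{u\text{ odd}}|\delta(u)|\Bigr)\le(1-c)^2 .$$

For $d=3$, take $W_t=D_t-B_{t-1}$ and regard (3) as a recurrence for $X_j=W^{(j)}-T_j$. Let $X_j$ range over the convex set of symmetric nonnegative tridiagonal matrices with $X_j\mathbf 1\le E_{j-1}\mathbf 1$. Then $T_j$ is regular and $T_j\mathbf 1\ge\mathbf 1+E_j\mathbf 1$, so

$$T_j^{-1}E_j\mathbf 1\le\theta\mathbf 1,\qquad\theta=\Lambda/(\Lambda+1).$$

Thus $X_{j+1}$ lies in the corresponding set. The derivative of the recurrence is $Y\mapsto\mathbf S_q(E_jT_j^{-1}YT_j^{-1}E_j)$. Its norm, for the sum of absolute values of entries, is at most $\theta^2$.

In both cases the Jacobian has absolute column sums uniformly below one, and by (5) its entries decay exponentially with the distance between their locations $u,w$. The column sums stay uniformly below one after weighting by $e^{c|u-w|}$, for small $c$. A product of $k$ Jacobians therefore has entries at most $Ce^{-c(k+|u-w|)}$.

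By the mean value theorem, the recurrence started at index $-k$ converges as $k\to\infty$ to a limit independent of the starting value. This limit is the required solution.

For $d=3$, the bound $U\mathbf 1\le\theta\mathbf 1$ and the same weighting show that (4) converges and has exponentially decaying entries. Its terms $U^kT^{-1}$ and their transposes give the lower bound in (6). Also $\bar\Delta_t\mathbf 1=W_t\mathbf 1=B_t\mathbf 1$. Hence $Q_t\mathbf 1=\mathbf 1$, and our choice of $W_{t+1}$ satisfies its recurrence.

Finally, apply the chain rule, the bound on products of Jacobians, and the identity $\partial Z^{-1}=-Z^{-1}(\partial Z)Z^{-1}$. Every factor decays exponentially, so $|\partial Q_t(u,v)/\partial a_e|$ is bounded by the summand in (7), uniformly in the starting index. Integrating along the segment between the two conductance fields proves (7). ∎

**Lemma 2.** *Under (H1) the factorizations on $\Omega$ exist. The matrices $P_t=\Delta_t^{-1}B_t$ satisfy*

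$$0\le P_t\le Q_t,\qquad P_t(u,v)\ge c\quad\text{if }|u-v|\le1 .$$

*Moreover $I\preceq\Delta_t\preceq CI$, $M\preceq A$ and $M\mathbf 1=A\mathbf 1$. In particular, $\kappa(M^{-1}A)=\lambda_{\max}(M^{-1}A)$.*

*Proof.* We use induction, extending finite inverses by zero.

For $d=2$, suppose $0\le\Delta_t^{-1}\le\bar\Delta_t^{-1}$. Since $\mathbf S_1$ preserves order, $\Delta_{t+1}$ is entrywise at least the restriction of $\bar\Delta_{t+1}$, and at most $D_{t+1}$. It is therefore regular, and $\Delta_{t+1}^{-1}\le\bar\Delta_{t+1}^{-1}$. At the first step the subtracted term is zero, so the same argument starts the induction.

For $d=3$, the inequality $P_{t-1}\mathbf 1\le\mathbf 1$ gives $W_t\ge D_t-B_{t-1}$, which also holds for $t=1$. The preceding comparison applies to the $T_j$, and (4) transfers it to $\Delta_t^{-1}$. In both dimensions the lower bound on $P_t$ follows from (5), together with (4) when $d=3$.

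The difference $M-A$ is a sum of terms $X-\mathbf S_q(X)$ with $X=X^T\ge0$. Hence $M\preceq A$ and $M\mathbf 1=A\mathbf 1$. Comparing diagonal blocks gives $\Delta_t\preceq D_t\preceq CI$. Finally, $\Delta_t^{-1}$ is positive definite and nonnegative with row sums at most one, so $\Delta_t\succeq I$. ∎

## 3. A deterministic bound on the condition number

Given $x$, put $x_{n+1}=0$ and $f_t=x_t-P_tx_{t+1}$. By (1), $x^TMx=\sum_tf_t^T\Delta_tf_t$, so

$$\|f\|^2\le x^TMx\le C\|f\|^2.\tag{8}$$

**Theorem 2.** *Assume (H1). If $\omega>0$ on $\Omega$ and $\omega_{t+1}\ge P_t^T\omega_t$ for $1\le t<n$, then*

$$\kappa(M^{-1}A)\le Cn\,\frac{\max\omega}{\min\omega},$$

*where $C$ depends only on $\Lambda$.*

*Proof.* Fix $(u,t)$. Let $x'$ equal $x_{t+1}(v)$ with probability $P_t(u,v)$, and zero with the remaining probability. Its mean square distance from $x_t(u)$ is

$$V_t(u)=(P_tx_{t+1}^2)(u)-x_t(u)^2+2x_t(u)f_t(u).$$

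Let $\alpha_t$ and $\beta_t$ be the $\ell^2(\omega_t)$ norms of $x_t$ and $f_t$, with $\alpha_{n+1}=0$. Jensen's inequality and the hypothesis on $\omega$ give $\alpha_t\le\beta_t+\alpha_{t+1}$. Thus $\alpha_t\le\sum_s\beta_s$. Also

$$\sum_u\omega_t(u)V_t(u)\le\alpha_{t+1}^2-\alpha_t^2+2\alpha_t\beta_t .$$

Summing over $t$, we obtain

$$\alpha_1^2+\sum_{u,t}\omega_t(u)V_t(u)\le2\Bigl(\sum_t\beta_t\Bigr)^2\le2n(\max\omega)\|f\|^2.\tag{9}$$

It remains to show that $x^TAx\le C(\|x_1\|^2+\sum V_t(u))$. By Lemma 2,

$$V_t(u)\ge c\,(x_{t+1}(v)-x_t(u))^2\qquad\text{for }|u-v|\le1 .$$

This controls the edges from layer $t$ to layer $t+1$ and, by the triangle inequality, the interior edges of layer $t+1$.

If $u$ has a lateral neighbor $u'$ outside $\Omega$, row $u$ of $P_t$ lacks probability at least $Q_t(u,u')\ge c$. Then $V_t(u)\ge c\,x_t(u)^2$, which controls the lateral boundary edges. The edges within and below the first layer contribute at most $C\|x_1\|^2$. Now use (8) and (9). ∎

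Since $P_t^Tb_t=B_tP_t\mathbf 1\le b_t$, one admissible choice is

$$\omega_t=b_t\prod_{s<t}\max\Bigl(1,\max_u\frac{b_s(u)}{b_{s+1}(u)}\Bigr).$$

It gives $\kappa=O(h^{-1})$ in both dimensions whenever $|b_{t+1}-b_t|\le Ch$, with no smoothness within the layers.

For random coefficients this product can grow exponentially in $n$. We shall instead use the density $\omega_{t+1}=Q_t^T\omega_t$ on the whole lattice. It is admissible because $P_t\le Q_t$.

## 4. The random walk defined by the pivots

Assume (H1) and (H2) from now on. After a fixed shift of the layer index of $\zeta$, the matrix $Q_t$ depends only on $\zeta(\cdot,s)$ for $s\le t$. By (7) there is $c_0>0$ such that, for any two configurations,

$$|Q_t(u,v)-Q_t'(u,v)|\le C\sum_{\substack{s\le t,\ w\\ \zeta(w,s)\ne\zeta'(w,s)}}e^{-c_0(t-s+|u-w|+|u-v|)}.\tag{10}$$

Let $X_t$ be the walk with transition matrices $Q_t$, and put $K_{s,t}=Q_s\cdots Q_{t-1}$. Let $\mathcal F_t$ be generated by the layers of $\zeta$ before $t$. The past as seen from the walk,

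$$\xi_t=\bigl(\zeta(X_t+w,\,t+s)\bigr)_{w\in\mathbb Z^\nu,\ s<0},$$

is a Markov chain, whose transition operator we denote by $\mathcal P$. We write $E_\xi$ for expectation given $X_0=0$ and the past $\xi$, and $E^\zeta$ for expectation over the walk alone with $\zeta$ fixed.

Limit theorems for related walks appear in [4], [6], [14]. The entropy argument below is adapted from [3], and the comparison of two walks from [14]. We give full proofs because our transition matrices are dependent and have unbounded range.

### 4.1 Loss of memory

Let $\tau_{s,t}(u,v)$ be the total variation distance between rows $u$ and $v$ of $K_{s,t}$. It is nonincreasing in $t$.

**Lemma 3.** *For fixed $u$ and $v$, $\ \sup_\xi E_\xi\,\tau_{0,m}(u,v)\to0$ as $m\to\infty$.*

*Proof.* Fix $\ell$ and $R$. Let $\Theta_{t,m}(u)$ be the maximum of $\tau_{t+\ell,m}(v,v')$ over $v,v'$ within distance $R$ of $u$.

By (10), changing all layers before $t$ changes each row of $Q_s$ by at most $Ce^{-c_0(s-t)}$ in total variation. It therefore changes $\Theta_{t,m}$ by at most $Ce^{-c_0\ell}$, with $C$ independent of $R$ and $m$. Thus

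$$\bigl|E[\Theta_{t,m}(u)\mid\mathcal F_t]-\theta_{m-t}\bigr|\le Ce^{-c_0\ell},\qquad\theta_m=E\,\Theta_{0,m}(0).\tag{11}$$

The numbers $\theta_m$ decrease to a limit $\theta_\infty$.

Fix $\zeta$ and take $m=J\ell$. Since $E^\zeta|X_m|\le Cm$, the entropy of $X_m$ is at most $C\log m$. By the Markov property, this entropy is the sum over $0\le i<J$ of the mutual information of $X_{(i+1)\ell}$ and $X_m$ given $X_{i\ell}$.

Given $X_{i\ell}=u$, that information is an average over $v$ of the relative entropy of row $v$ of $K_{(i+1)\ell,m}$ with respect to row $u$ of $K_{i\ell,m}$. By (6), every $v$ within distance $R$ of $u$ has weight at least $c(\ell,R)$. Pinsker's inequality bounds relative entropy below by twice the squared total variation distance. So the information is at least $c(\ell,R)\,\Theta_{i\ell,m}(u)^2$.

Averaging over $\zeta$, we find that $J^{-1}\sum_iE\,\Theta_{i\ell,m}(X_{i\ell})\to0$ as $J\to\infty$. The position $X_{i\ell}$ and $\mathcal F_{i\ell}$ are jointly independent of the later layers. Hence (11) gives $\theta_\infty\le Ce^{-c_0\ell}$.

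Finally, $\tau_{0,m}(u,v)$ is at most $\Theta_{0,m}(0)$ plus the probabilities that the walks from $u$ and $v$ lie outside the ball of radius $R$ at time $\ell$. Use (11) again, and let $m$, $R$ and $\ell$ tend to infinity in that order. ∎

### 4.2 Drift and covariance

**Lemma 4.** *There are a vector $\mu$, a positive definite matrix $\Gamma$ and a bounded function $\chi$ such that*

$$Y_t=X_t-t\mu+\chi(\xi_t)$$

*is a martingale under every $E_\xi$. Uniformly in $\xi$, the increment $Z=Y_m-Y_0$ satisfies*

$$E_\xi ZZ^T=m\Gamma+O(1),\qquad E_\xi|E^\zeta Z|^2=o(m).\tag{12}$$

*Proof.* **(i) Mixing.** Choose $0<b\le c_0$ so small that $\sum_vQ_t(u,v)e^{2b|u-v|}\le e^{c_0/2}$. Define a bounded metric on pasts by

$$\rho(\xi,\xi')=\sum_{\xi(w,s)\ne\xi'(w,s)}e^{-c_0|s|-b|w|}.$$

Let $F$ have Lipschitz constant one. Continue two pasts at distance $\rho$ by the same future layers, and mark quantities for the second by a prime. Let $F_m(v)$ be the value of $F$ at the past seen from $(v,m)$, so that $\mathcal P^mF(\xi)=E_\xi(K_{0,m}F_m)(0)$.

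Since $|F_m(v)-F_m'(v)|\le\rho\,e^{-c_0m+b|v|}$, we have

$$|K_{0,m}'(F_m-F_m')(0)|\le\rho\,e^{-c_0m/2}.$$

Next write

$$K_{0,m}-K'_{0,m}=\sum_{j<m}K'_{0,j}(Q_j-Q'_j)K_{j+1,m}.$$

The rows of $Q_j-Q'_j$ sum to zero, and $F$ has bounded oscillation. So (10) bounds $|(K_{0,m}-K'_{0,m})F_m(0)|$ by

$$C\rho\sum_{j<m}\sum_{u,v}K'_{0,j}(0,u)\,e^{-c_0j+b|u|-c_0|u-v|}\,\tau_{j+1,m}(u,v).$$

By the choice of $b$, this sum is bounded, and its tails in $j,u,v$ are uniformly small. Each fixed term tends to zero in expectation, uniformly in the pasts, by Lemma 3.

Thus $\mathcal P$ is bounded in the Lipschitz seminorm and some power of it halves that seminorm. The Lipschitz constant of $\mathcal P^mF$ consequently decays exponentially. The intervals $[\inf\mathcal P^mF,\sup\mathcal P^mF]$ are nested, so $\mathcal P^mF$ tends to a constant, uniformly and exponentially fast.

**(ii) The martingale.** The function $F(\xi)=E_\xi X_1$ is Lipschitz by (10). Put

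$$\mu=\lim_{m\to\infty}\mathcal P^mF,\qquad\chi=\sum_{m\ge0}(\mathcal P^mF-\mu).$$

Then $\chi$ is bounded and Lipschitz, and $\chi-\mathcal P\chi=F-\mu$. Hence $Y_t$ is a martingale.

Its one-step covariance $S(\xi)$ is Lipschitz as well. It satisfies $S\succeq cI$, because by (6) a step exceeding $2\sup|\chi|+|\mu|+1$ in any prescribed direction has probability at least $c$. The first part of (12) follows with $\Gamma=\lim\mathcal P^mS$.

**(iii) Two walks.** Write $Y_t=y_t(X_t)$, where the function $y_t$ is $\mathcal F_t$-measurable, and put

$$\delta_t(u)=\sum_vQ_t(u,v)\,y_{t+1}(v)-y_t(u).$$

Let $X$ and $X'$ start at $0$ and be independent given $\zeta$. Both $Y$ and $Y'$ are martingales for the joint filtration, so

$$E_\xi|E^\zeta Z|^2=\sum_{t<m}E_\xi\,\delta_t(X_t)\cdot\delta_t(X'_t).$$

Given $\mathcal F_t$, the vector $\delta_t(u)$ is bounded and has mean zero. By (10) and the Lipschitz property of $\chi$, the variables of layer $t$ at distance at least $R$ from $u$ affect it by at most $Ce^{-cR}$. Approximate $\delta_t(u)$ and $\delta_t(u')$ by their conditional expectations on disjoint balls. This shows that their conditional covariance is $O(e^{-c|u-u'|})$.

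Let $\eta_t$ be the first coordinate of $Y_t-Y'_t$. If $|X_t-X'_t|\le R$, then by (6) each of the events $\eta_{t+1}\ge1$ and $\eta_{t+1}\le-1$ has conditional probability at least $c_R>0$. At such times the submartingale $|\eta_t|$ gains at least $c_R$ in conditional mean. Since $E_\xi|\eta_m|\le C\sqrt m$, the expected number of such times is at most $C_R\sqrt m$. Therefore

$$E_\xi|E^\zeta Z|^2\le C_R\sqrt m+Cme^{-cR}.$$

As $R$ is arbitrary, this proves (12). ∎

## 5. Bounds for the density

In this section $\mathbb R^\nu$ carries the inner product in which the covariance $\Gamma$ is the identity. This changes only the constants in (6) and (10).

For a positive random variable $F$ and $q\ne0$, write $\|F\|_q=(EF^q)^{1/q}$. By Minkowski's inequalities, this quantity is subadditive for $q\ge1$ and superadditive for $q<0$.

### 5.1 Local averages

**Lemma 5.** *Given $p\ge1$ and $0<\eta\le1/4$, there are $m$, $\lambda_0>0$ and $\sigma_0>0$ with the following property. Let $Z=Y_m-Y_0$, $|\lambda|\le\lambda_0$, $0\le\sigma\le\sigma_0$, and*

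$$\Phi=E^\zeta\exp\bigl(-\lambda\cdot Z-\sigma|Z|^2/2\bigr).$$

*Then, for $q=\pm p$ and every $\xi$,*

$$\Bigl|\frac1q\log E_\xi\Phi^q-\frac m2\bigl(|\lambda|^2-\nu\sigma\bigr)\Bigr|\le\frac{\eta m}2\bigl(|\lambda|^2+\nu\sigma\bigr).$$

*Proof.* For fixed $m$, the increment $Z$ has exponential tails uniformly in $\zeta$. Expand first the exponential and then the power, using $E_\xi Z=0$. As $(\lambda,\sigma)\to0$ we obtain, uniformly in $\xi$,

$$\frac1q\log E_\xi\Phi^q=\frac12E_\xi\bigl[(\lambda\cdot Z)^2-\sigma|Z|^2\bigr]+\frac{q-1}2E_\xi(\lambda\cdot E^\zeta Z)^2+o(|\lambda|^2+\sigma).$$

Choose $m$ large by (12), and then choose $\lambda_0$ and $\sigma_0$ small. ∎

We also take $\lambda_0\le1$ small enough that $E^\zeta e^{2\lambda_0|Z|}$ is uniformly bounded. Our test functions are Gaussians with exponential tails, $e^{-\varphi_s}$, where

$$\varphi_s(y)=\max_{|\lambda|\le\lambda_0}\bigl(\lambda\cdot y-s|\lambda|^2/2\bigr).\tag{13}$$

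This equals $|y|^2/2s$ for $|y|\le\lambda_0s$, and $\lambda_0|y|-\lambda_0^2s/2$ otherwise.

**Lemma 6.** *With $p,\eta,m,\lambda_0$ as above, there are $s_0,c,C$ for which the following holds. Let $\omega_0\ge0$ be a bounded, nonzero, $\mathcal F_0$-measurable vector. Let $t\ge0$ be a multiple of $m$, and put $\omega_t=K_{0,t}^T\omega_0$. For $v\in\mathbb Z^\nu$ define*

$$\Psi=\sum_u\omega_t(u)e^{-\lambda_0|u-v|},\qquad\Psi_0(s)=s^{-\nu/2}\sum_u\omega_0(u)e^{-\varphi_s(u+t\mu-v)}.$$

*Then*

$$\|\Psi\|_{-p}\ge c\,s^{-4\eta}\,\|\Psi_0(s)\|_{-p}\qquad\text{for }s=s_0+(1-\eta)t,$$

$$\|\Psi\|_p\le C\,s^{5\eta}\,\|\Psi_0(s)\|_p\qquad\text{for }s=s_0+(1+3\eta)t.$$

*Proof.* Put $F=E^\zeta e^{-\varphi_s(y+Z)}$. We claim that for large $s$ and all $y$, with norms conditional on any past,

$$\|F\|_{-p}\ge\exp\Bigl(-\varphi_{s+(1-\eta)m}(y)-\frac{(1+\eta)\nu m}{2s}\Bigr),\tag{14}$$

$$\|F\|_p\le\exp\Bigl(-\varphi_{s+(1+3\eta)m}(y)-\frac{(1-2\eta)\nu m}{2s}\Bigr).\tag{15}$$

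Let $\lambda=\nabla\varphi_s(y)$, the maximizer in (13). Since $\varphi_s$ is convex and its gradient is $1/s$-Lipschitz,

$$0\le\varphi_s(y+Z)-\varphi_s(y)-\lambda\cdot Z\le|Z|^2/2s.\tag{16}$$

By (13), $\varphi_{s'}(y)\ge\varphi_s(y)-(s'-s)|\lambda|^2/2$. This, the upper bound in (16), and Lemma 5 with $\sigma=1/s$ give (14).

For (15), put $s'=s+(1+3\eta)m$. The maximizer $\lambda'$ for $\varphi_{s'}(y)$ satisfies $|\lambda'|\ge(s/s')|\lambda|$. For large $s$, therefore,

$$\varphi_s(y)-\varphi_{s'}(y)\ge(s'-s)|\lambda'|^2/2\ge(1+2\eta)m|\lambda|^2/2 .$$

There are two cases.

- If $|\lambda|\ge\lambda_0/2$, use the lower bound in (16) and Lemma 5 with $\sigma=0$. The spare term $\eta m|\lambda|^2/2$ exceeds $\nu m/2s$ for large $s$.
- If $|\lambda|<\lambda_0/2$, the upper bound in (16) is an equality unless $|Z|>\lambda_0s/2$. That event contributes at most $Ce^{-cs}e^{-\varphi_s(y)}$ to $F$. Use Lemma 5 with $\sigma=1/s$. The spare term $\eta\nu m/2s$ absorbs this contribution.

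This proves (15).

Now put

$$\mathcal N(i,s)=\sum_u\omega_i(u)\exp\bigl(-\varphi_s(y_i(u)+t\mu-v)\bigr).$$

Condition on $\mathcal F_i$, apply (14) to the walk from each $u$, and use superadditivity. Removing the conditioning gives

$$\|\mathcal N(i+m,s)\|_{-p}\ge e^{-(1+\eta)\nu m/2s}\,\|\mathcal N(i,s+(1-\eta)m)\|_{-p}.$$

Iterate from $(t,s_0)$ down to time zero. Up to constants, the accumulated factor is $s^{-\nu(1+\eta)/(2(1-\eta))}$, where $s$ is the final value. This is at least $s^{-\nu/2-4\eta}$.

In the same way, (15) and subadditivity give the factor $s^{-\nu(1-2\eta)/(2(1+3\eta))}\le s^{-\nu/2+5\eta}$.

Since $\chi$ is bounded and $\varphi_s$ is $\lambda_0$-Lipschitz, $\mathcal N(t,s_0)$ and $\mathcal N(0,s)$ are within constant factors of $\Psi$ and $s^{\nu/2}\Psi_0(s)$. ∎

### 5.2 From averages to point values

Lemma 6 will place some mass within distance $O(\log n)$ of every node. Carrying it to the node by (6) alone could lose a large power of $n$. We avoid this loss by using many parallel routes, an idea from first passage percolation [9].

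**Lemma 7.** *Given $C_1,\varepsilon>0$, there is an integer $t_n=O(\log n)$ such that, for large $n$ and $|v-u-t_n\mu|\le C_1\log n$,*

$$\Pr\{K_{0,t_n}(u,v)<n^{-\varepsilon}\}\le\exp(-c\log^{3/2}n).$$

*Proof.* Apply Lemma 6 with $p=1$, $\eta=1/4$ and $\omega_0$ the unit mass at $u$. For positive multiples $t$ of the resulting $m$,

$$E(-\log\Psi)\le\log E\,\Psi^{-1}\le C\bigl(\log(t+1)+|v-u-t\mu|^2/t\bigr).$$

By (6) and Jensen's inequality, $K_{0,t+1}(u,v)\ge e^{-C}\Psi^{C/\lambda_0}$. Thus there are arbitrarily large $\ell$ such that, for all $u,v$,

$$E\bigl(-\log K_{0,\ell}(u,v)\bigr)\le C\bigl(\log\ell+|v-u-\ell\mu|^2/\ell\bigr).\tag{17}$$

Here $C$ is independent of $\ell$, $C_1$ and $\varepsilon$.

Put $J=\lceil\beta\ell^{-1}\log n\rceil$ and $t_n=J\ell+2$, with constants $\beta$ and $\ell$ to be chosen. Round equally spaced points of the segment from $u$ to $v$ to lattice points $u_0=u,\dots,u_J=v$. Then

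$$|u_{j+1}-u_j-\ell\mu|\le C+C_1\ell/\beta .$$

Let $k=\lceil\sqrt{\log n}\,\rceil$ and

$$F=-\frac1k\sum_{i=1}^k\sum_{j<J}\log K_{1+j\ell,\,1+(j+1)\ell}(u_j+ie_1,\,u_{j+1}+ie_1).$$

The first and last steps of the walk can enter and leave any of these $k$ routes with probability at least $e^{-Ck}$. Hence

$$-\log K_{0,t_n}(u,v)\le F+Ck.$$

By (17),

$$EF\le C\bigl(\beta\ell^{-1}\log\ell+C_1^2/\beta\bigr)\log n .$$

Choose $\beta$ and then $\ell$ so that $EF\le(\varepsilon/3)\log n$.

With these constants fixed, every entry of $K$ occurring in $F$ is bounded below. By (6) and (10), changing $\zeta(z)$ changes its logarithm by at most $Ce^{-c|z-(u_j+ie_1,\,j\ell)|}$. The $Jk$ points $(u_j+ie_1,j\ell)$ are distinct. So the largest possible change $c_z$ in $F$ satisfies

$$c_z\le C/k,\qquad\sum_zc_z\le CJ .$$

The bounded differences inequality [13] states that

$$\Pr\{F-EF\ge x\}\le\exp\Bigl(-2x^2\Big/\sum_zc_z^2\Bigr).$$

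It applies here because $F$ is a uniform limit of functions of finitely many variables. Take $x=(\varepsilon/3)\log n$. Since $\sum c_z^2\le CJ/k\le C\sqrt{\log n}$ and $k=o(\log n)$, the lemma follows. ∎

**Theorem 3.** *Assume (H1) and (H2). Let $\omega_{-n}=\mathbf 1$ and $\omega_{t+1}=Q_t^T\omega_t$. For all $\varepsilon,r>0$ and large $n$, with probability at least $1-n^{-r}$,*

$$n^{-3\varepsilon}\le\omega_t(v)\le n^\varepsilon\qquad\text{for all }(v,t)\in\Omega .$$

*Proof.* We may assume $\varepsilon\le1$. Take $\eta=\varepsilon/10$ and $p\ge2(r+6)/\varepsilon$ in Lemma 6.

The column sums of each $Q_t$ lie between two positive constants, and so does $\omega$ in its first $m$ layers. Also $\sum_ue^{-\varphi_s(u-z)}$ is comparable to $s^{\nu/2}$, uniformly in $z$. For any $|t|\le n$, start Lemma 6 at the appropriate one of these first layers. This gives

$$\|\Psi\|_{-p}\ge cn^{-\varepsilon/2},\qquad\|\Psi\|_p\le Cn^{\varepsilon/2}.$$

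By Markov's inequality and a union bound over $O(n^5)$ nodes, with probability $1-O(n^{-r-1})$,

$$n^{-\varepsilon}\le\sum_u\omega_t(u)e^{-\lambda_0|u-w|}\le n^\varepsilon\qquad(|t|\le n,\ |w|\le n^2).\tag{18}$$

In particular, $\omega_t(u)\le n^\varepsilon$ for $|u|\le n^2$, which proves the upper bound. For all $u$ we have the crude bound $\omega_t(u)\le C^{2n}$.

Let $|w|\le n^2/2$. These two bounds show that, for a suitable constant $C_2$, the terms of (18) with $|u-w|>C_2\log n$ sum to at most $n^{-\varepsilon}/2$. Thus every such ball of radius $C_2\log n$ carries mass at least $n^{-\varepsilon}/2$.

Apply Lemma 7 with $C_1=C_2+1$. For $(v,t)\in\Omega$, use the ball in layer $t-t_n$ centered at a lattice point nearest to $v-t_n\mu$. A further union bound shows that, outside an event of probability $O(n^{-r-1})$, we have $K_{t-t_n,t}(u,v)\ge n^{-\varepsilon}$ for all $(v,t)\in\Omega$ and all $u$ in the corresponding ball. Hence $\omega_t(v)\ge n^{-2\varepsilon}/2$. ∎

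## 6. Proof of Theorem 1

### 6.1 Upper bound

The restriction to $\Omega$ of the density in Theorem 3 satisfies the hypothesis of Theorem 2, since $P_t\le Q_t$. Therefore $\kappa\le Cn^{1+4\varepsilon}$ with probability at least $1-n^{-r}$. Both $\varepsilon$ and $r$ are arbitrary.

### 6.2 Lower bound

Let $G$ be the map $f\mapsto x$ of Section 3. Then $M^{-1}=G\Delta^{-1}G^T$, so for complex $g$

$$c\,\|G^Tg\|^2\le g^*M^{-1}g\le\|G^Tg\|^2.\tag{19}$$

The entry of $G$ at $((u,t),(v,s))$ is zero for $s<t$. Otherwise it is $(P_t\cdots P_{s-1})(u,v)$, which lies between $0$ and $K_{t,s}(u,v)$.

The increments of the martingale $Y$ have uniformly bounded conditional exponential moments. For small $\theta$, its first coordinate therefore satisfies

$$E\,e^{\theta(Y_s-Y_t)_1}\le e^{C\theta^2(s-t)}.$$

Put $R=C_3\sqrt{n\log n}$, and call an entry of $G$ *distant* if $|v_1-u_1-(s-t)\mu_1|>R$. For $C_3$ large, the last estimate shows that the expected sum of all distant entries is at most $n^{-r}$. With probability at least $1-n^{-r}$, their sum is at most one.

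Take

$$g(u,t)=\exp\bigl(i(u_1-t\mu_1)/R\bigr).$$

Across an entry that is not distant, the phase of $g$ changes by at most one radian. Since $G\ge0$ and $\cos1>1/2$,

$$\|G^Tg\|\ge\tfrac12\|G^T\mathbf 1\|-2 .$$

By (19) and $M\preceq A$,

$$\|G^T\mathbf 1\|^2\ge\mathbf 1^TA^{-1}\mathbf 1\ge\frac{(\mathbf 1^T\psi)^2}{\psi^TA\psi}\ge cn^2N,$$

where $\psi(z)=\prod_k\sin(\pi hz_k)$. Hence $g^*M^{-1}g\ge cn^2N$.

On the other hand, the partial sums of $g$ in the direction $u_1$ are $O(R)$. Summation by parts gives

$$|g^*x|\le CR\sqrt N\,(x^*Ax)^{1/2}$$

for every $x$, that is, $g^*A^{-1}g\le CR^2N$. Consequently

$$\kappa(M^{-1}A)\ge\frac{g^*M^{-1}g}{g^*A^{-1}g}\ge\frac{cn^2}{R^2}\ge\frac{c\,n}{\log n}.$$

Combine the two bounds with $r+1$ in place of $r$. The almost sure statement follows from the Borel–Cantelli lemma. ∎

## 7. Concluding remarks

The exponent observed for MINV(1) in [5] persists for random coefficients of any fixed contrast and finite range of dependence, in the sense of (H2). It also holds in three dimensions with incompletely factored planes. Neither result needs a relaxation parameter or a perturbation of the diagonal.

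The theorem determines the exponent but leaves a factor $n^{o(1)}$ between the two bounds, so it does not decide whether $\kappa=O(h^{-1})$. Its constants are not uniform in the contrast. The Dirichlet condition is used in the comparison $P_t\le Q_t$, and the proof does not cover Neumann boundaries. There a nonzero drift $\mu$ might concentrate the density against a wall, and it would be useful to know whether this changes the exponent.
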